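# Cell-Probe Lower Bounds for Fully Dynamic Chamfer Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove unconditional lower bounds for maintaining a $(1+\epsilon)$-approximation of the Chamfer distance between two sets $A,B\subset\mathbb R^d$ of at most $n$ points, under the $\ell_1$ or $\ell_2$ norm. Goranci, Jiang, Kiss, Szilagyi and Yang reduce this problem to nearest neighbor search, with polylogarithmic overhead per update and $\tilde O(\epsilon^{-2})$ random samples per query.

We work in the cell-probe model with polynomially many cells, each large enough to hold a point, and we make nearest neighbor search in $B$ free. For every polylogarithmic bound on the probes per update, there is a polylogarithmic dimension $d$ in which, for all $\epsilon\le 1/d$, a query needs $\tilde\Omega(\min\{n,\epsilon^{-2}\})$ probes. If the algorithm never errs, a query needs $\Omega(n/\log n)$ probes. In this model and at this update cost, their $\ell_1$ reduction is therefore optimal up to logarithmic factors and cannot be derandomized. The main tool is a Gap-Hamming-type bound for two players whose inputs have different lengths.

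## 1 Introduction

The Chamfer distance from a point set $A\subset\mathbb R^d$ to a point set $B\subset \mathbb R^d$ is
$$\mathrm{dist}_{\rm CH}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|_p .$$
It is a standard loss function for point clouds, and it is often evaluated many times on changing data. In the fully dynamic problem, points are inserted into and deleted from both sets, and a query asks for a $(1+\epsilon)$-approximation of the current value.

Goranci, Jiang, Kiss, Szilagyi and Yang [GJK+25] gave the first algorithm for this problem. Given a nearest neighbor oracle for $B$ with sufficient accuracy and operation time $\tau$, their $\ell_1$ algorithm takes $\tilde O(d+\tau)$ time per update and $\tilde O((d+\tau)\epsilon^{-2})$ time per query. Some dependence on $\tau$ is unavoidable, because the case $|A|=1$ asks for a nearest neighbor distance. The other costs come from sampling, which raises the following question.

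*If nearest neighbor search were free, would a query still need randomness and $\epsilon^{-2}$ work?*

The usual lower bounds for sampling do not answer this. A dynamic algorithm has seen every point, and it may store sums, moments, sketches or any other summary.

We answer the question in the cell-probe model, where computation is free and only memory accesses, called probes, are counted. As is common for high-dimensional search, a cell can hold a whole point. The algorithm also sees the current set $B$ at no cost, which subsumes any nearest neighbor oracle for $B$.

**Theorem 1.** *Fix $p\in\{1,2\}$ and a constant $\gamma\ge1$. Let $d=\lceil\log^{\gamma+2}n\rceil$ and $0<\epsilon\le1/d$. Consider a dynamic $(1+\epsilon)$-approximation algorithm for the $\ell_p$ Chamfer distance in $\mathbb R^d$ that has free access to $B$, uses $\mathrm{poly}(n)$ cells of $O(d\log n)$ bits, and makes $O(\log^\gamma n)$ probes per update.*

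*(a) If each answer is correct with probability at least $2/3$, then queries take $\Omega(\min\{n,\epsilon^{-2}\}/\log^{\gamma+3}n)$ probes.*

*(b) If the answers are always correct, then queries take $\Omega(n/\log n)$ probes.*

*Both bounds hold for expected amortized costs against an oblivious adversary.*

In this model, a node of the quad-tree of [GJK+25] occupies $O(1)$ cells. With balanced search trees for child lookup, their constant-error $\ell_1$ algorithm makes $O(\log^2n)$ probes per update and $O(\epsilon^{-2}\log^4n)$ per query, in every dimension. Reading all of $A$ gives the exact answer in $O(n)$ probes. So for $\gamma\geq 2$, part (a) is tight for $\ell_1$ up to logarithmic factors. Part (b) is tight up to one logarithm. At $\epsilon=1/d$, allowing errors reduces the query cost from nearly linear to polylogarithmic.

Theorem 3 gives a general trade-off that includes the failure probability. It also implies that, in dimension about $1/\epsilon$, no balance of update and query costs brings both below $\Omega(1/(\epsilon\log n))$.

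**Scope.** Our query bounds apply when an update makes fewer than about $d/\log n$ probes. They do not cover a word-RAM algorithm that spends $\tilde O(d)$ update time on scattered words. For $O(\log n)$-bit cells and arbitrary polylogarithmic update time, known techniques give only polylogarithmic query bounds for any explicit problem (see [Lar12]). We also claim nothing for constant $d$ or constant $\epsilon$.

### 1.1 Technical Contribution

The hard instance has $R$ distant clusters. Each contains $m=\Theta(d)$ random hypercube points of $A$ and two points of $B$. The set $B$ is installed with $2R$ updates, which are too cheap to evaluate the clusters. We show that the query must make up for this with about $Rm/\log n$ probes.

Following [MNSW98], we view probes as communication between a *processor*, which knows $B$, and a *memory*, which knows $A$. The ordinary Gap-Hamming bound is of no use here, because a single cell holds more bits than the processor's whole input for a cluster. We need to show that either the processor sends $\Omega(Rm)$ bits or the memory sends $\Omega(Rm^2)$ bits.

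To each point of $A$ we attach a sign $\sigma_i$ that depends on both inputs, so that neither player knows it. The processor holds signs $u_i$, and the Chamfer distance detects a slight correlation between $u$ and $\sigma$. An argument of Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] shows that detecting this correlation requires revealing a constant fraction of the entropy of $(u,\sigma)$.

Our main step, Claim 7, shows that a short conversation reveals little about $\sigma$. We resample part of the processor's input $\Theta(m)$ times, conditioned on the transcript and on the memory's input. The copies examine nearly orthogonal parts of the memory's input, so the information revealed about them adds up. The remaining overlap is controlled by the operator norm of a random matrix.

### 1.2 Related Work

Static Chamfer distance can be approximated in near-linear time [BIJ+23, FI25]. The lower bound in [GJK+25] concerns the recourse of an explicit assignment, and Feng and Woodruff [FW26] prove a linear space bound for streams. Neither limits the cost of a query. Polynomial dynamic lower bounds are usually conditional, and some of the underlying hypotheses have recently been refuted [AV26].

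The closest cell-probe result is that of Andoni, Indyk and Pătraşcu [AIP06], who show that $(1+\epsilon)$-approximate near neighbor search with a constant number of probes needs space $n^{\Omega(1/\epsilon^2)}$ in high dimension. That bounds the cost of the oracle, which is free here. Li, Wang and Woodruff [LWW20] prove a $\tilde\Omega(\epsilon^{-2})$ bound on the *space* needed to estimate $\sum_a|\langle a,x\rangle|$, which is essentially the value of one of our clusters. Asymmetric communication bounds for exact vector-matrix-vector products over $\mathbb F_2$ appear in [CKLM18]. Pătraşcu and Thorup [PT11] showed, for connectivity, that very cheap updates can force nearly linear query time.

The use of nearly orthogonal inputs comes from the Gap-Hamming proofs of [CR12, Vid12, She12]. The majority encoding in Section 3.1 is from [JKS08].

## 2 Preliminaries

**Definition (Cell-probe algorithm).** The memory has $2^s$ cells of $w$ bits, where $s\geq1$. During an operation, the algorithm knows the operation, the current set $B$, and a random string fixed in advance. It reads and writes cells adaptively and keeps no other state between operations. Queries occur only when $B\ne\emptyset$.

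The algorithm has *failure probability $\delta$* if, on every fixed sequence of operations, each answer has relative error at most $\epsilon$ with probability at least $1-\delta$. It has *costs $(t_u,t_q)$* if every fixed sequence of $k_u$ updates and $k_q$ queries, starting from empty sets, takes at most $k_ut_u+k_qt_q$ probes in expectation.

Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. We write $P^X$ for the law of $X$ under $P$. We use chain rules, data processing, convexity of $\mathrm{KL}$, and the following standard facts [BLM13, Ver18].

- **(F1)** $\mathbb E_Qf\le \mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.
- **(F2)** A sign with mean $x$ has relative entropy at least $x^2/2$ from a uniform sign.
- **(F3)** For every event $E$, $\mathrm{KL}(Q\|P)\ge Q(E)\ln(1/P(E))-\ln2$.
- **(F4)** Suppose a function of $k$ independent uniform signs changes by at most $1$ when one sign is flipped. Then its variance is at most $k/4$, and it exceeds its mean by $t$ or more with probability at most $e^{-2t^2/k}$.
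- **(F5)** An $m\times m$ standard Gaussian matrix has expected squared operator norm $O(m)$.

The next lemma is a weakened form of the main inequality of [HLPS19]. We prove the form that we need, following their outline.

**Lemma 2.** *Under $P_\theta$, where $0\le\theta\le1/2$, let $(X_i,Y_i)_{i\le L}$ be independent pairs of signs, each with law $(1+\theta xy)/4$. Let $\Pi$ take finitely many values, with $\Pr[\Pi=\pi\mid X=x,Y=y]=f_\pi(x)g_\pi(y)$ for nonnegative functions that do not depend on $\theta$. Then, with information computed under $P_\theta$,*
$$\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)\le2\theta^2I(\Pi;X,Y)+O(\theta^3L).$$

*Proof.* We have $\mathrm{KL}(P_\theta^{XY\Pi}\|P_0^{XY\Pi})=I(X;Y)=L(\theta^2/2+O(\theta^4))$. Under $P_0$, the vectors $X$ and $Y$ are independent given $\Pi$. The relative entropy of a joint law from any product law is at least its mutual information. Hence the chain rule gives
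$$\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)\le I(X;Y)-I(X;Y\mid\Pi).\tag{1}$$
Let $W_i=(\Pi,X_{<i},Y_{>i})$. Then
$$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid \Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid W_i).\tag{2}$$

Fix a value of $W_i$. The sums over $X_{>i}$ and over $Y_{<i}$ factor. So the conditional law $Q$ of $(X_i,Y_i)$ is proportional to $f(x)g(y)(1+\theta xy)$ for two probability vectors $f,g$, whose means we call $x_0,y_0$. Direct calculation shows that the means of $Q$ are $\bar x_i=x_0+O(\theta)$ and $\bar y_i=y_0+O(\theta)$, and that its covariance is
$$\frac{\theta(1-x_0^2)(1-y_0^2)}{(1+\theta x_0y_0)^2}=\theta V+O(\theta^2),\qquad V=(1-\bar x_i^2)(1-\bar y_i^2).$$
Apply (F1) to $Q$, the product of its marginals, and the function $\theta(x-\bar x_i)(y-\bar y_i)$. Under the product law, this function has mean $0$ and variance $\theta^2V$, and it is bounded by $4\theta$. The mutual information of $Q$ is therefore at least
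$$\theta^2V-\tfrac12\theta^2V-O(\theta^3)\ \ge\ \tfrac12\theta^2(1-\bar x_i^2-\bar y_i^2)-O(\theta^3).\tag{3}$$
Finally, by (F2),
$$\sum_i\mathbb E\bar x_i^2\le2\sum_iI(X_i;\Pi,Y,X_{<i})=2I(X;\Pi,Y)\le2I(\Pi;X,Y)+O(\theta^2L).$$
The same bound holds for $\sum_i\mathbb E\bar y_i^2$. Combining these with (1)–(3) proves the lemma. ∎

## 3 Lower Bound

We prove the following more precise result, and derive Theorem 1 from it in Section 3.5.

**Theorem 3.** *There is an absolute constant $c_*\in(0,1)$ with the following property. Let $p\in\{1,2\}$, $0\le\delta\le1/3$, $d\ge1/c_*$ and $0<\epsilon\le c_*/\sqrt d$. Put*
$$N=\min\Big\{n,\frac{\ln(1/\delta)}{\epsilon^2d}\Big\},\qquad\lambda=s+\frac wd,$$
*with $N=n$ when $\delta=0$, and suppose that $N\ge d$. Then every cell-probe algorithm for the $\ell_p$ Chamfer distance in $\mathbb R^d$ with relative error $\epsilon$ and failure probability $\delta$ has*
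$$t_u\ge c_*d/\lambda\qquad\text{or}\qquad t_q\ge c_*N/\lambda .$$
*This holds even when all coordinates are integers of absolute value $O(n)$.*

### 3.1 Instance Description

Let $m$ be odd, let $R\ge1$, and put $L=Rm$. An index $i=(r,j)\in[R]\times[m]$ belongs to cluster $r$. Whenever $i$ and $r$ occur together, $r$ is the cluster of $i$.

**The inputs.** For $\theta\in[0,1/2]$, the distribution $P_\theta$ draws the following independently:

- standard Gaussian vectors $M_i\in\mathbb R^m$;
- uniform vectors $v_r\in\{\pm1\}^m$;
- signs $\xi_i$ with mean $\theta$.

Set
$$\sigma_i=\operatorname{sign}\langle M_i,v_r\rangle,\qquad u_i=\sigma_i\xi_i .$$
The memory receives $M$, and the processor receives $(u,v)$.

For every $\theta$, the pair $(u,v)$ is uniform. Given $(u,v)$, the vectors $M_i$ are independent, and $M_i$ has density $1+\theta u_i\sigma_i$ with respect to the Gaussian law.

**The points.** The players share independent uniform vectors $h_i\in\{\pm1\}^m$. Taking signs coordinatewise, let
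$$z_i=\operatorname{sign}(M_i),\qquad y_r=\operatorname{sign}\Big(\sum_{i\text{ in cluster }r}u_ih_i\Big).$$
Let $\mathbf 1$ and $e_j$ be the all-ones vector and the $j$-th unit vector of $\mathbb R^{m+1}$. The sets $A$ and $B$ consist of the following points of $\mathbb Z^{3m+2}$:
$$a_i=(h_i,\ z_i,\ \mathbf 1-2e_j,\ 5mr),\qquad b_r^\pm=(\pm y_r,\ \pm v_r,\ -\mathbf 1,\ 5mr).$$
The points are distinct, so $|A|=L$ and $|B|=2R$. The memory can construct $A$, and the processor can construct $B$.

Put $T_i=\langle h_i,y_r\rangle+\langle z_i,v_r\rangle$. The point $a_i$ differs from the nearer of $b_r^\pm$ in exactly $2m-|T_i|/2$ coordinates, by $2$ in each. That distance is at most $4m$, while other clusters are at distance at least $5m$. Hence
$$-\tfrac12m^{1-1/p}\,\mathrm{dist}_{\rm CH}(A,B)=\sum_i\psi(|T_i|),\qquad\psi(t)=-m^{1-1/p}(2m-t/2)^{1/p}.\tag{4}$$
On $[0,2m]$ we have $|\psi|\le2m$ and $1/8\le\psi'\le1/2$.

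### 3.2 Gap Analysis

Write $\mathcal F=(h,u,v)$, and define
$$Z_i=\psi(|T_i|)-\mathbb E_0[\psi(|T_i|)\mid\mathcal F],\qquad Z=\sum_iZ_i .$$
The processor knows the subtracted terms. By (4), an estimate of the Chamfer distance with relative error $\epsilon$ gives it $Z$ up to an additive error of $2\epsilon mL$. This section shows that $Z$ distinguishes $P_\theta$ from $P_0$.

**Lemma 4.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for all sufficiently large odd $m$. If $\theta^2L\ge1$ and $\Delta=c_0\theta L\sqrt m/6$, then*
$$P_0[Z\ge\Delta]\le e^{-c_0^2\theta^2L/18}\qquad\text{and}\qquad P_\theta[Z\ge3\Delta]\ge c_0^2/4 .$$

We first examine a single point.

**Claim 5.** *For an absolute constant $c_0\in(0,1)$ and all sufficiently large odd $m$, we have $\mathbb E_0[u_i\sigma_i\psi(|T_i|)]\ge c_0\sqrt m$.*

*Proof.* Let $G=u_i\langle h_i,y_r\rangle$ and $S=u_i\langle z_i,v_r\rangle$, so that $|T_i|=|G+S|$.

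Each coordinate contributes to $G$ the product of one vote and the majority of $m$ uniform votes. So $G$ is a sum of $m$ independent signs, each with mean
$$\rho=\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{2\sqrt m}.$$
Given $|G|=x$, the sign of $G$ has mean $\tanh(x\operatorname{artanh}\rho)\ge\tanh(x\rho)$.

Under $P_0$, the variables $g_\ell=u_iv_{r\ell}M_{i\ell}$ are independent standard Gaussians, and they are independent of $G$. We have $S=\sum_\ell\operatorname{sign}g_\ell$ and $u_i\sigma_i=\operatorname{sign}\sum_\ell g_\ell$. Let $\kappa(t)=\mathbb E_0[u_i\sigma_i\mid S=t]$, which is an odd function.

Given the signs of the $g_\ell$, with $S=t>0$, the sum $\sum_\ell g_\ell$ is a symmetric variable plus $t$ positive terms. Hence $\kappa(t)\ge0$. The conditional mean of the sum is $t\sqrt{2/\pi}$ and its variance is $m(1-2/\pi)$. Chebyshev's inequality then gives $\kappa(t)\ge1/2$ for $t\ge2\sqrt m$.

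Now condition on $|G|=x$ and $|S|=t$. The sign of $S$ is uniform and independent of the sign of $G$. So the conditional expectation of $u_i\sigma_i\psi(|G+S|)$ is
$$\tanh(x\operatorname{artanh}\rho)\,\kappa(t)\,\frac{\psi(x+t)-\psi(|x-t|)}2\ \ge\ \tanh(x\rho)\,\kappa(t)\,\frac{\min\{x,t\}}8 .$$
This is always nonnegative, and it is $\Omega(\sqrt m)$ when $x,t\ge2\sqrt m$. That event has constant probability by the central limit theorem, since $G$ is independent of $S$ and stochastically dominates it. ∎

*Proof of Lemma 4.* Under $P_0$ and given $\mathcal F$, the $Lm$ coordinates of the vectors $z_i$ are independent uniform signs. Flipping one of them changes $Z$ by at most $1$. So (F4) gives the first inequality, and also $\mathbb E_0[Z_i^2\mid\mathcal F]\le m/4$.

Under $P_\theta$ and given $\mathcal F$, the $Z_i$ are independent and have second moment at most $m/2$. Their means are $\theta\,\mathbb E_0[u_i\sigma_iZ_i\mid\mathcal F]$, which are at most $\theta\sqrt m/2$ in absolute value. Therefore
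$$\mathbb E_\theta Z^2\le\theta^2L^2m/4+Lm/2\le\theta^2L^2m .$$
Since $\mathbb E_0[\sigma_i\mid\mathcal F]=0$, Claim 5 gives $\mathbb E_\theta Z\ge6\Delta$. By Cauchy–Schwarz,
$$6\Delta\le3\Delta+\big(\mathbb E_\theta Z^2\cdot P_\theta[Z\ge3\Delta]\big)^{1/2},$$
which yields the second inequality. ∎

### 3.3 Communication Analysis

Consider a deterministic protocol on the inputs $(u,v)$ and $M$, with a fixed schedule of message lengths. The processor sends $K_1$ bits in total, and the memory sends $K_2$. Let $\Pi$ be the transcript. All information quantities below are computed under $P_\theta$.

**Lemma 6.** *Let $0<c\le1/2$, $m\ge1/c$ and $\theta\le c$. If $K_1\le cL$ and $K_2\le cLm$, then*
$$\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)=O(c^{1/4})\cdot\theta^2L,$$
*with an absolute implied constant.*

Given $M$, the transcript is determined by the processor's messages, so $H(\Pi\mid M)\le K_1$. Since $v$ and $M$ are independent,
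$$I(v;M,\Pi)=I(v;\Pi\mid M)\le K_1.\tag{5}$$
The next claim bounds the information revealed about the hidden signs.

**Claim 7.** *For every integer $k\ge1$,*
$$I(\Pi;\sigma\mid v)\le\frac{K_2}k+2K_1+O\Big(\sqrt{L(K_1+kR)}\Big).$$

*Proof.* Given $(M,\Pi)$, draw $v^1,\dots,v^k$ independently from the conditional law of $v$. Each triple $(M,\Pi,v^j)$ has the law of $(M,\Pi,v)$. Let $\sigma^j_i=\operatorname{sign}\langle M_i,v_r^j\rangle$ and $W=(\Pi,v^1,\dots,v^k)$. By conditional independence and (5),
$$I(M;W)\le H(\Pi)+k\,I(M;v\mid\Pi)\le K_2+2kK_1.\tag{6}$$

*Splitting the information.* Fix a value of $W$. Let $Q$ be the conditional law of $M$, and let $\mathcal N$ be its unconditional Gaussian law.

For $1\le j\le k+1$, let $E_r^j$ be the orthogonal projection onto $\operatorname{span}(v_r^1,\dots,v_r^{j-1})$. Let $U^j=(E_r^jM_i)_i$. Then $U^1=0$, and both $U^j$ and $\sigma^j$ are functions of $U^{j+1}$. The chain rule and data processing give
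$$\mathrm{KL}(Q\|\mathcal N)\ge\sum_{j=1}^k\mathbb E_Q\,\mathrm{KL}\big(Q^{\sigma^j\mid U^j}\,\big\|\,\mathcal N^{\sigma^j\mid U^j}\big).\tag{7}$$

Fix $j$, and put $x_r=E_r^jv_r^j$. Under $\mathcal N$ and given $U^j$, the variables $\langle M_i,v_r^j\rangle$ are independent Gaussians, with means $\langle M_i,x_r\rangle$ and variances $m-\|x_r\|_2^2$. Let $\beta_i$ be the resulting conditional mean of $\sigma_i^j$. Each value of $\sigma^j$ then has conditional probability at most $2^{-L}\exp(\sum_i|\beta_i|)$.

After averaging over $W$, the $j$-th term of (7) is therefore at least
$$L\ln2-H(\sigma^j\mid U^j,W)-\mathbb E\sum_i|\beta_i|\ \ge\ I(\Pi;\sigma\mid v)-\mathbb E\sum_i|\beta_i|.\tag{8}$$
Here we used $H(\sigma\mid v)=L\ln2$ and $H(\sigma^j\mid U^j,W)\le H(\sigma^j\mid v^j,\Pi)=H(\sigma\mid v,\Pi)$.

*The overlaps $x_r$ are short.* Let $E=\bigoplus_rE_r^j$. This projection has rank at most $kR$ and is determined by $v^1,\dots,v^{j-1}$. For fixed $E$, a uniform sign vector $v'$, and a standard Gaussian vector $g$,
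$$\mathbb E\,e^{\|Ev'\|_2^2/4}=\mathbb E\,e^{\langle Eg,v'\rangle/\sqrt2}\le\mathbb E\,e^{\|Eg\|_2^2/4}\le2^{kR/2}.$$
Apply (F1) to the law of $v^j$ given $(M,\Pi,v^1,\dots,v^{j-1})$. Its average relative entropy from the uniform law is $I(v;M,\Pi)$. By (5),
$$\mathbb E\sum_r\|x_r\|_2^2\le4(K_1+kR).\tag{9}$$

*The biases are small.* Let $M_{[r]}$ be the $m\times m$ matrix whose rows are the vectors $M_i$ of cluster $r$. If $\|x_r\|_2^2\le m/2$, then $|\beta_i|\le\sqrt{2/m}\,|\langle M_i,x_r\rangle|$. In this case the cluster contributes at most $\sqrt2\,\|M_{[r]}\|_{\rm op}\|x_r\|_2$ to $\sum_i|\beta_i|$. Otherwise it contributes at most $m\le\sqrt{2m}\,\|x_r\|_2$.

The unconditional law of $M$ is Gaussian, so (F5) applies after averaging over $W$. By Cauchy–Schwarz and (9),
$$\mathbb E\sum_i|\beta_i|\le\sqrt2\;\mathbb E\sum_r\big(\|M_{[r]}\|_{\rm op}+\sqrt m\big)\|x_r\|_2=O\Big(\sqrt{L(K_1+kR)}\Big).\tag{10}$$

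The average over $W$ of the left side of (7) is $I(M;W)$. Substitute (6), (8) and (10) into (7), and divide by $k$. ∎

*Proof of Lemma 6.* Condition on $v$. The pairs $(u_i,\sigma_i)$ then have the law required by Lemma 2. Given $(\sigma,v)$, the input $M$ is independent of $u$, and its law does not depend on $\theta$.

The inputs that produce a transcript $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. Hence
$$\Pr[\Pi=\pi\mid u,\sigma,v]=\mathbf 1[(u,v)\in\mathcal X_\pi]\cdot\Pr[M\in\mathcal Y_\pi\mid\sigma,v].$$
So Lemma 2 applies for each $v$. By convexity,
$$\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)\le2\theta^2\big(I(\Pi;\sigma\mid v)+I(\Pi;u\mid\sigma,v)\big)+O(\theta^3L).$$
The second information term satisfies
$$I(\Pi;u\mid\sigma,v)\le I(\Pi,M;u\mid\sigma,v)=I(\Pi;u\mid M,v)\le K_1\le cL.$$
For the first, apply Claim 7 with $k=\lceil\sqrt c\,m\rceil\le2\sqrt c\,m$. This bounds it by $O(c^{1/4})L$. Since $\theta\le c$, the lemma follows. ∎

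### 3.4 Probe Complexity

*Proof of Theorem 3.* We turn the algorithm into a protocol that distinguishes $P_\theta$ from $P_0$.

**Parameters.** Set $q=c_0^2/12$ and $\eta=qc_0^2/36$. Fix $c$ small enough that the bound in Lemma 6 is at most $\eta\theta^2L$.

Let $m$ be the largest odd integer with $3m+2\le d$, and pad the points with zeros. Put $R=\lfloor N/m\rfloor$, so that $N/2\le L\le N\le n$. Finally, let
$$\theta=\max\Big\{\frac{12\epsilon\sqrt m}{c_0},\ \sqrt{\frac2{\eta L}}\Big\}.$$
If $c_*$ is small enough, then $\theta\le c$, $m\ge2/c$, and $m$ is large enough for Lemma 4. The choice of $\theta$ also gives
$$2\epsilon mL\le\Delta,\qquad\eta\theta^2L\ge2,\qquad\theta^2L=O(\ln(1/\delta)).$$

By the last bound, the median of $O(1)$ independent copies of the algorithm fails with probability at most $e^{-\theta^2L}<1/3$. We use this median, which changes $t_u$, $t_q$ and $\lambda$ only by constant factors.

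**Rounds.** A *round* with input $(u,v)$ inserts the corresponding set $B$, makes one query, and deletes $B$. Consider inserting $A$ and then running $m$ rounds, with inputs drawn independently from $P_\theta$ conditioned on $M$. The expected number of probes is at most
$$(L+4Rm)t_u+mt_q=m(5Rt_u+t_q).$$
Let $T=\lfloor(5Rt_u+t_q)/q\rfloor$. By Markov's inequality, a uniformly chosen round $J\in[m]$ makes more than $T$ probes with probability at most $q$.

**The protocol.** The public coins specify $h$, $J$, the algorithm's random string, and independent copies of $(v,\xi)$ for rounds $1,\dots,J-1$. These copies are always drawn with parameter $\theta$.

The memory inserts $A$ and runs the first $J-1$ rounds by itself. The processor then simulates round $J$ on its own input. It records its writes locally, and it obtains any other cell by sending the address to the memory. It rejects if more than $T$ probes are needed. Otherwise it converts the answer into an estimate of $Z$, and accepts exactly when this estimate is at least $2\Delta$.

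The processor announces its decision. After padding, $K_1=Ts+1$ and $K_2=Tw$.

**Acceptance probabilities.** Under either input distribution, the sequence of operations is independent of the algorithm's random string. A correct answer determines $Z$ to within $\Delta$. By Lemma 4,
$$P_0[\text{accept}]\le e^{-\theta^2L}+P_0[Z\ge\Delta]\le2e^{-c_0^2\theta^2L/18}.$$
Under $P_\theta$, the first $J$ rounds have the law used in the probe count above. Hence
$$P_\theta[\text{accept}]\ge\tfrac23P_\theta[Z\ge3\Delta]-q\ge q .$$
By (F3), the relative entropy between the two laws of the decision is at least
$$2\eta\theta^2L-2\ln2>\eta\theta^2L.$$

The public coins are independent of $(M,u,v)$ and have the same law in both cases. By convexity and data processing, some fixing of the coins gives a deterministic protocol with $\mathrm{KL}(P_\theta^\Pi\|P_0^\Pi)>\eta\theta^2L$.

Lemma 6 now forces $Ts+1>cL$ or $Tw>cLm$. Since $cL\geq2$ and $m=\Theta(d)$, either case gives
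$$5Rt_u+t_q=\Omega(Rm/\lambda).$$
Thus $t_u=\Omega(d/\lambda)$ or $t_q=\Omega(N/\lambda)$. ∎

For worst-case costs, one round suffices and the cost of inserting $A$ plays no role. The bound then holds even if $A$ is static and preprocessed for free, and $B$ undergoes only insertions.

### 3.5 Deriving Theorem 1

*Proof of Theorem 1.* Here $\lambda=O(\log n)$, and $\epsilon\le1/d\le c_*/\sqrt d$ for large $n$. The first alternative of Theorem 3 would give $t_u=\Omega(\log^{\gamma+1}n)$, so the second must hold. For (a), take $\delta=1/3$, so that $N\ge\min\{n,\epsilon^{-2}/d\}\ge d$. For (b), take $\delta=0$, so that $N=n$. ∎

Larger dimensions give bounds with no assumption on the update cost.

**Corollary 8.** *Let $p\in\{1,2\}$, allow $\mathrm{poly}(n)$ cells of $O(d\log n)$ bits, and let $\epsilon$ be below a sufficiently small constant.*

*(a) If $\epsilon\ge1/n$ and $d=\lfloor1/\epsilon\rfloor$, then failure probability $1/3$ requires $t_u+t_q=\Omega(1/(\epsilon\log n))$.*

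*(b) If $\epsilon\ge n^{-1/2}$ and $d=\lfloor(c_*/\epsilon)^2\rfloor$, then failure probability $0$ requires $t_u=\Omega(\epsilon^{-2}/\log n)$ or $t_q=\Omega(n/\log n)$.*

*Proof.* In both cases $\epsilon\le c_*/\sqrt d$ and $N\ge d\geq 1/c_*$, so Theorem 3 applies. ∎

It remains open whether an algorithm with expensive updates can bring both costs polynomially below $\epsilon^{-2}$ in every dimension.
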